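# Optimal PAC Learning for Subset Ranking with Realizable Statistics via Metropolis Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the realizable-statistic model of subset ranking studied by Agarwal (2025), the expected relevance of each of $s$ items is a sigmoid of a bounded linear function of a $p$-dimensional instance. We ask how the number of examples needed to rank well grows with the number of items. For precision@$k$ and DCG@$k$, with fixed norm bounds and $s/k$ above a constant, we show that the distribution-independent sample complexity of normalized regret $\epsilon$ is
$$\Theta\Big(\min\Big\{p,\ \frac{s}{k\epsilon^2}\Big\}\cdot\frac{\ln(s/k)}{\epsilon^2}\Big).$$
To our knowledge, all earlier bounds are either polynomial in $s/k$ or at least quadratic in $p$, and the dimension-independent ones are at least quadratic in $s/k$. We also give a one-pass algorithm that attains the optimal rate in high dimension and is within a factor $\ln(p/\epsilon)$ of it in general. It uses the labels to drive a Metropolis walk whose stationary law is exactly Gaussian and centered at the true weight vector, for every instance distribution. In contrast, norm-constrained minimization of the logistic surrogate can need $\Omega(p^2)$ examples where $O(p\ln p)$ suffice.

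## 1 Introduction

Realizable-statistic models (RSMs) [1] constrain one statistic of the conditional label distribution and leave everything else arbitrary. In subset ranking, the statistic is the vector of expected relevances of $s$ items. Item $j$ has its own weight vector $w_j\in\mathbb R^p$, and its scaled expected relevance at $x$ is $\sigma(w_j^\top x)$. The guarantee of [1] for finding the top item uses $O(s^3/\epsilon^4)$ examples.

Every example, however, carries a label for every item. Adding items therefore takes no data away from any of them, and it is natural to ask why it should cost more than a union bound. The difficulty is that sorting favors whichever item is most overestimated. If each item is badly estimated on its own $1/s$ share of the instances, then every item has a small mean squared error, yet every ranking can be wrong. Regret bounds that pass through mean squared error, as in [1, 5], pay a power of $s$ for this reason.

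One would like pointwise error bounds that hold with high confidence. For least squares these follow from unbiasedness, but logistic maximum likelihood is biased. Its known pointwise bounds for general designs [10, 13] apply only once the sample size is of order $p^2$. Smaller samples can be handled under further assumptions, through the jackknife [14], higher-order bias reduction [12], or exact asymptotics for Gaussian designs [19].

In this paper we determine the optimal rate with no assumption on the instance distribution beyond the norm bound of [1]. Table 1 summarizes the results.

**Table 1.** Sample complexity for normalized regret $\epsilon$ at constant confidence. Here $B$ is the product of the norm bounds, and $K\asymp s/k$ for DCG@$k$. Rows 2 and 3 result from inserting the cited single-item bounds into the regret transfer of [1].

| Approach | Sample complexity | Training time |
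|---|---|---|
| Surrogate minimization [1] | $O(B^2sK^2/\epsilon^4)$ | $\widetilde O(m^{5/4}sp)$ |
| GLM-tron for each item [11] | $\widetilde O(B^2K^2/\epsilon^4)$ | polynomial |
| Fast logistic rates for each item [7] | $\widetilde O(pK/\epsilon^2)$ | polynomial |
| **Theorem 3(i)** | $O(B^2K\ln(2K)/\epsilon^4)$ | $O(msp)$ |
| **Theorem 3(ii)** | $e^{O(B^2)}\,p\ln(2p/\epsilon)\ln(2K)/\epsilon^2$ | $O(msp)$ |
| **Theorem 4** | $O(B^2e^B\,p\ln(2K)/\epsilon^2)$ | exponential |
| **Theorem 5** (lower bound) | $\Omega(\min\{p,B^2K/\epsilon^2\}\ln K/\epsilon^2)$ | any |

The upper bounds have three components. The first is a regret transfer bound in which error that is controlled uniformly over the weight vector costs only $\ln K$. The second is a Metropolis walk driven by the labels, whose error we control through the entropy it dissipates. The third is an entropy estimate for sums of bounded vectors, which removes the last logarithmic factor.

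Several ingredients are classical. The walk is a Metropolis–Hastings chain [9]. Binary responses have been used as acceptance coins of Barker's type [2] in experiments with people [18], and to drive one-dimensional walks in dose finding [6]. We read off predictions with Bennett's acceptance ratio [4]. The analysis uses an entropy inequality of Miclo [15] and a comparison in the style of Peskun [16]. The estimator in Section 4 is a ratio of Robbins' type [17], analyzed with the entropy method for random walks [3] and a Fourier bound in the tradition of Halász [8]. We prove what we need from these sources.

**Organization of the paper.** Section 2 states the model and the main results. Sections 3 and 4 give the two estimators, and Section 5 gives lower bounds. Proofs are in the Appendix.

**Notation.** We write $\sigma(u)=1/(1+e^{-u})$, $[s]=\{1,\dots,s\}$ and $t_+=\max(t,0)$. The standard Gaussian density on $\mathbb R^p$ is $\varphi$. For a distribution $\mu$ on instances, $\|g\|_\mu^2=\mathbf E_{X\sim\mu}[g(X)^2]$.

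## 2 Subset Ranking RSMs and Main Results

### 2.1 Subset Ranking RSMs

**Problem setup.** The model is that of [1, Section 6]. Instances satisfy $\|x\|_2\le R$ and have an arbitrary distribution $\mu$. Labels $Y\in\{0,\dots,r\}^s$ satisfy
$$q_j(x):=\mathbf E[Y_j\mid X=x]/r=\sigma(w_j^\top x),\qquad \|w_j\|_2\le W.$$
The coordinates of $Y$ may depend on each other arbitrarily. Let $B=RW$, and assume $B\ge1$. Except in Section 4 and Appendix C, we rescale so that $R=1$ and $W=B$.

Let $\mathbf{disc}\in[0,1]^s$ be a nonzero, non-increasing discount vector, and put
$$v=\mathbf{disc}/\|\mathbf{disc}\|_1,\qquad K=s\|v\|_2^2\in[1,s].$$
A ranker $h$ maps $x$ to a permutation $h_x$ of $[s]$, where $h_x(j)$ is the position of item $j$. Its *normalized regret* is
$$\mathrm{reg}(h)=\mathbf E_X\Big[\max_\pi\sum_j v_{\pi(j)}q_j(X)-\sum_j v_{h_X(j)}q_j(X)\Big].$$
This is the excess DCG risk of [1] divided by $r\|\mathbf{disc}\|_1$. For $\epsilon,\delta\in(0,1)$, let $m^*(\epsilon,\delta)$ be the least sample size at which some learner achieves $\mathrm{reg}\le\epsilon$ with probability at least $1-\delta$, for every distribution in the model. Unlike [1], we allow the learner to output any ranker.

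Call the discount *$(k,C_0)$-flat* if it vanishes after position $k$ and $k\|v\|_2^2\le C_0$. In that case $s/k\le K\le C_0s/k$. Precision@$k$ is flat with $C_0=1$. DCG@$k$, with discount $1/\log_2(i+1)$ at positions $i\le k$, is flat with an absolute constant, because
$$\|\mathbf{disc}\|_1\ge \frac{k}{\log_2(k+1)},\qquad \|\mathbf{disc}\|_2^2\le\sqrt k+\frac{4k}{\log_2^2(k+1)}.$$

### 2.2 Main Results

Replacing $Y_j$ by a Bernoulli variable with mean $Y_j/r$ turns each item into a logistic regression problem. We treat these problems separately, using estimators of the following kind.

**Definition 1 (Uniform estimators).** *Consider a randomized procedure that receives i.i.d. examples with $x_i\sim\mu$ and $y_i\sim\mathrm{Ber}(\sigma(w^\top x_i))$, and returns a function $\widehat q$. It is $(a,b)$-uniform if for every $\mu$ there is a function $\Lambda\ge0$ with $\|\Lambda\|_\mu\le a$, and for every $\|w\|_2\le W$ there is a function $b_w\ge0$ with $\|b_w\|_\mu\le b$, such that*
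$$\mathbf E\,|\widehat q(x)-\sigma(w^\top x)|\le\Lambda(x)+b_w(x)\qquad\text{for all }\|x\|_2\le R.$$

The essential requirement is that $\Lambda$ does not depend on $w$. The instances on which it is large are then the same for all items.

**Theorem 1 (Regret transfer bound for uniform estimators).** *Let $L\ge9$ be odd with $2^L\ge K/\delta$. For each item, run an $(a,b)$-uniform estimator on $L$ disjoint blocks of examples, and let $\widehat q_j$ be the pointwise median. Let $h$ sort the items by decreasing $\widehat q_j$. Then with probability at least $1-\delta$,*
$$\mathrm{reg}(h)\le2\,\mathbf E_X\Big[\max_\pi\sum_jv_{\pi(j)}|\widehat q_j(X)-q_j(X)|\Big]\le64\,(a+\sqrt K\,b).$$

For $v=(1,0,\dots,0)$, the middle expression is $2\,\mathbf E_X\max_j|\widehat q_j-q_j|$. Our upper bounds therefore also control the error of the worst tag in multi-label learning. Combining Theorems 3, 4 and 5 below gives the following.

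**Theorem 2 (Sample complexity of subset ranking).** *For every $C_0$ there is a $C_1$ such that, for $(k,C_0)$-flat discounts with $s\ge C_1k$ and for $\epsilon\le1/40$,*
$$m^*(\epsilon,1/8)=\Theta\Big(\min\Big\{p,\frac{s}{k\epsilon^2}\Big\}\frac{\ln(s/k)}{\epsilon^2}\Big),$$
*with constants depending only on $B$ and $C_0$. If $p\ge B^2s/(k\epsilon^2)$, then*
$$m^*(\epsilon,1/8)=\Theta\Big(\frac{B^2(s/k)\ln(s/k)}{\epsilon^4}\Big),$$
*with constants depending only on $C_0$, and a one-pass algorithm attains this rate.*

## 3 A One-Pass Metropolis Algorithm

For $\theta,x\in\mathbb R^p$, define
$$\alpha_\pm(\theta,x)=\min\Big\{1,\frac{\varphi(\theta\pm x)}{\varphi(\theta)}\Big\}=\min\big\{1,\ e^{\mp\theta^\top x-\|x\|_2^2/2}\big\}.$$
A *walk of length $n$* starts at $\theta_0\sim N(0,I)$ and reads $n$ fresh examples $(x_t,y_t)$:

- If $y_t=1$, it sets $\theta_t=\theta_{t-1}+x_t$ with probability $\frac12\alpha_+(\theta_{t-1},x_t)$.
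- If $y_t=0$, it sets $\theta_t=\theta_{t-1}-x_t$ with probability $\frac12\alpha_-(\theta_{t-1},x_t)$.
- If the move is not made, it sets $\theta_t=\theta_{t-1}$.

The *Metropolis estimator* runs $M$ independent walks on $Mn$ examples and returns
$$\widehat q(x)=\frac{\sum_\theta\alpha_-(\theta,x)}{\sum_\theta\big(\alpha_-(\theta,x)+\alpha_+(\theta,x)\big)},\tag{1}$$
where the sums range over the states $\theta_1,\dots,\theta_n$ of all $M$ walks.

The label proposes the steps $+x$ and $-x$ with odds $e^{w^\top x}$, and the acceptance rule supplies the factor $\varphi$. The walk is therefore reversible with respect to $\varphi(\theta)e^{w^\top\theta}$, that is, with respect to $N(w,I)$. In equilibrium the flows along $+x$ and $-x$ balance, and (1) solves this balance equation for $\sigma(w^\top x)$.

The walk need not converge to $N(w,I)$. For example, when the instances lie in a lattice, it never leaves a coset of that lattice. Our analysis shows that the flows balance regardless, and it requires no mixing assumption.

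**Theorem 3 (Learning bounds for the Metropolis estimator).** *The Metropolis estimator has the following properties.*

*(i) (Dimension-independent) It is $\big(M^{-1/2},\,B\sqrt{2/n}\big)$-uniform.*

*(ii) (Dimension-dependent) For $M=1$ and $n\ge2$, it is $\big(12e^{(B^2+B)/2}\sqrt{p\ln n/n},\,0\big)$-uniform.*

*Consequently, the ranker of Theorem 1 has $\mathrm{reg}\le\epsilon$ with probability at least $1-\delta$ from*
$$m=O\Big(\min\Big\{\frac{B^2K}{\epsilon^2},\ e^{O(B^2)}\,p\ln\frac{2p}{\epsilon}\Big\}\cdot\frac{\ln(2K/\delta)}{\epsilon^2}\Big)$$
*examples. Training takes one pass and $O(msp)$ arithmetic operations.*

The items may share their starting points $\theta_0$. Since $\theta_t^\top x$ is a running sum of terms $0$ or $\pm x_t^\top x$, all $s$ scores at a new instance can then be computed in $O(m(p+s))$ operations.

## 4 Removing the Logarithmic Factor

In this section we rescale so that $R=B$ and $W=1$. Given $n$ examples, draw $G\sim N(0,I)$ and define
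$$S=G+\sum_{i=1}^ny_ix_i,\qquad\Gamma(t)=\sum_{\xi\in\{0,1\}^n}\varphi\Big(t-\sum_{i=1}^n\xi_ix_i\Big),\qquad\widehat q(x)=\frac{\Gamma(S-x)}{\Gamma(S-x)+\Gamma(S)}.\tag{2}$$
The error of this estimator at $x$ is governed by how much the law of $S$ changes under a shift by $x$. On average over $x$, that change is bounded by the entropy that a random walk gains in one step.

**Theorem 4 (Optimal dimension-dependent bound).** *The estimator (2) is $\big(12Be^{B/2}\sqrt{p/n},\,0\big)$-uniform. Hence, for every discount vector,*
$$m^*(\epsilon,\delta)=O\Big(B^2e^B\,\frac{p\ln(2K/\delta)}{\epsilon^2}\Big).$$

Evaluating (2) directly takes time exponential in $n$.

## 5 Lower Bounds

**Theorem 5 (Lower bound for all learners).** *For every $C_0$ there are $c,C_1>0$ such that, for $(k,C_0)$-flat discounts with $s\ge C_1k$ and for $\epsilon\le1/40$,*
$$m^*(\epsilon,1/8)\ge c\,\min\Big\{p,\frac{B^2s}{k\epsilon^2}\Big\}\frac{\ln(s/k)}{\epsilon^2}.$$

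A bound that is polynomial in $p$ and $\ln s$ must be exponential in $B$, as the bound of Theorem 4 is.

**Proposition 6 (Dependence on the norm bound).** *Let $v=(1,0,\dots,0)$ and $B=12\ln s$. For some $p=O(\ln s)$ and all large $s$, we have $m^*(1/8,1/8)>s/2$.*

Finally, the gap between Theorem 3 and [1, Theorem 8] is not only a matter of analysis. The algorithm of [1] minimizes, for each item, the empirical logistic loss with soft labels $Y_j/r$ over the ball $\|w\|_2\le W$.

**Proposition 7 (Suboptimality of constrained surrogate minimization).** *Let $v=(1,0,\dots,0)$, $B=1$, $r=10$ and $s=2p$. There is a distribution in the model for which the exact constrained minimizer, given $\lfloor p^2/200\rfloor$ examples, has regret above $1/10$ with probability tending to one as $p\to\infty$.*

On the same problem, Theorem 3(i) needs $O(p\ln p)$ examples.

## 6 Conclusion

In a fixed dimension, the number of items costs only a logarithm, and it does so from sample sizes linear in the dimension. Without a bound on the dimension, the cost is $(s/k)\ln(s/k)$. Both rates are attained, the first up to a logarithmic factor, by one pass of a randomized perceptron-like update.

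Our rankers lie outside the class of sorted linear scores, and our upper bounds use the logistic link in an essential way. We leave open whether the same rates hold for proper learners or for other links, and whether the bound of Theorem 4 can be attained in polynomial time.

# Appendix

## A Supplement to Section 2 (Main Results)

*Proof* **(of Theorem 1).** Let $e_j=|\widehat q_j-q_j|$. Fix $x$, and let $\pi$ be an optimal permutation at $x$. Since $h_x$ is optimal for the scores $\widehat q_j(x)$,
$$\sum_j(v_{\pi(j)}-v_{h_x(j)})\,q_j(x)\le\sum_j(v_{\pi(j)}-v_{h_x(j)})\,(q_j(x)-\widehat q_j(x)).$$
This gives the first inequality.

Let $a_j=\Lambda(x)+b_{w_j}(x)$. If the median errs by more than $t\ge a_j$, then so do at least half of the $L$ independent estimates. Markov's inequality and a union bound over subsets give $\mathbf P(e_j(x)>t)\le(4a_j/t)^{L/2}$. Hence $d_j(x):=(e_j(x)-16a_j)_+$ satisfies
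$$\mathbf E\,d_j(x)^2\le\int_{16a_j}^\infty2t\,(4a_j/t)^{L/2}\,dt\le256\,a_j^2\,2^{-L}.$$
Thus $D=\frac1s\sum_j\|d_j\|_\mu^2$ has mean at most $256(a+b)^22^{-L}$. With probability at least $1-\delta$, we therefore have $\sqrt{KD}\le16(a+b)$.

For every permutation $\pi$, Cauchy–Schwarz gives
$$\sum_jv_{\pi(j)}e_j(x)\le16\Lambda(x)+16\|v\|_2\Big(\sum_jb_{w_j}(x)^2\Big)^{1/2}+\|v\|_2\Big(\sum_jd_j(x)^2\Big)^{1/2}.$$
By Jensen's inequality, the $\mu$-average of the right side is at most $16a+16\sqrt Kb+\sqrt{KD}\le32(a+\sqrt Kb)$. No independence between items was used. □

## B Supplement to Section 3 (The Metropolis Algorithm)

### B.1 Reversibility, Flow and Entropy

In this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varphi)$. For $\|x\|_2\le1$, $|u|\le B$ and $q=\sigma(u)$, define
$$c_{x,u}(z)=\tfrac12\min\{q\,\varphi(z),\ (1-q)\,\varphi(z+x)\},\qquad\mathcal E_{x,u}(g)=\int c_{x,u}(z)\big(g(z+x)-g(z)\big)^2dz.$$
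Since $2\sigma(-B)\ge e^{-B}$, we have
$$e^{-B}\,\mathcal E_{x,0}\le\mathcal E_{x,u}\le2\,\mathcal E_{x,0}.\tag{3}$$

Fix $\mu$ and $w$. Let $Z_t=\theta_t-w$, and let $P_w$ be the transition operator of this centered chain. Take $\theta=z+w$ and $u=w^\top x$. Then $\varphi(\theta\pm x)/\varphi(\theta)=e^{\mp u}\varphi(z\pm x)/\varphi(z)$ and $qe^{-u}=1-q$. Therefore
$$\tfrac12\,q\,\alpha_+(\theta,x)\,\varphi(z)=c_{x,u}(z),\qquad\tfrac12(1-q)\,\alpha_-(\theta,x)\,\varphi(z)=c_{x,u}(z-x).\tag{4}$$
These are the detailed balance equations for $\varphi$. So $P_w$ is self-adjoint on $L^2(\varphi)$, and
$$\langle g,(I-P_w)g\rangle=\mathbf E_{x\sim\mu}\,\mathcal E_{x,w^\top x}(g).\tag{5}$$
The chain stays put with probability at least $1/2$, so $0\preceq P_w\preceq I$.

Define the *flow function*
$$f_{x,u}(z)=(1-q)\min\{1,e^{x^\top z+u-\|x\|_2^2/2}\}-q\min\{1,e^{-x^\top z-u-\|x\|_2^2/2}\}.$$
It is $1$-Lipschitz and bounded by $1$ in absolute value. For $u=w^\top x$, it equals $(1-q)\alpha_-(\theta,x)-q\alpha_+(\theta,x)$.

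We always have $\alpha_++\alpha_-\ge1$: either one of the two terms is $1$, or their sum is at least $2e^{-1/2}$. Let $\bar f$ be the average of $f_{x,w^\top x}(Z_t)$ over all $Mn$ states. By (1), $\widehat q(x)-q$ is $\bar f$ divided by the average of $\alpha_++\alpha_-$. Hence
$$|\widehat q(x)-\sigma(w^\top x)|\le|\bar f|.\tag{6}$$

For a probability density $\rho$ with respect to the standard Gaussian measure, let $\mathrm{Ent}(\rho)=\int\rho\ln\rho\;\varphi$.

**Lemma 1 (Flow is bounded by entropy dissipation).** *Let $\mathrm{Ent}(\rho)<\infty$. Then:*

*(a) $\langle f_{x,u},\rho\rangle^2\le4\,\mathcal E_{x,u}(\sqrt\rho)$.*

*(b) $\sum_{t\ge0}\mathbf E_{x\sim\mu}\,\mathcal E_{x,w^\top x}\big(\sqrt{P_w^t\rho}\,\big)\le\mathrm{Ent}(\rho)$.*

*Proof.* Write $g=\sqrt\rho$ and $c=c_{x,u}$.

(a) The calculation in (4) shows that $f_{x,u}(z)\varphi(z)=2(c(z-x)-c(z))$. Therefore
$$\langle f_{x,u},\rho\rangle=2\int c(z)\big(g(z+x)-g(z)\big)\big(g(z+x)+g(z)\big)\,dz.$$
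The claim follows from Cauchy–Schwarz, because
$$\int c(z)\big(g(z+x)+g(z)\big)^2dz\le2\int c(z)\big(\rho(z+x)+\rho(z)\big)\,dz\le(1-q)+q=1.$$

(b) If $A\ge0$ is a random variable with mean $1$, Jensen's inequality gives $\mathbf E[A\ln A]\ge-2\ln\mathbf E\sqrt A\ge1-(\mathbf E\sqrt A)^2$. By homogeneity, for any mean,
$$\mathbf E[A\ln A]-\mathbf EA\ln\mathbf EA\ge\mathbf EA-(\mathbf E\sqrt A)^2.$$
Apply this to $A=\rho(Z')$ with $Z'\sim P_w(z,\cdot)$, and integrate over $z\sim\varphi$. Using $P_w^2\preceq P_w$, we get
$$\mathrm{Ent}(\rho)-\mathrm{Ent}(P_w\rho)\ge\|g\|^2-\|P_wg\|^2\ge\langle g,(I-P_w)g\rangle.$$
Apply this to each $P_w^t\rho$, use (5), and sum over $t$. □

### B.2 Proof of Theorem 3(i)

The starting point $Z_0\sim N(-w,I)$ has a density $\rho_0$ with $\mathrm{Ent}(\rho_0)=\|w\|_2^2/2$. By self-adjointness, $Z_t$ has density $P_w^t\rho_0$. Put
$$b_w(x)=|\mathbf E\bar f|=\Big|\frac1n\sum_{t=1}^n\langle f_{x,w^\top x},P_w^t\rho_0\rangle\Big|.$$
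Jensen's inequality and Lemma 1 give $\|b_w\|_\mu^2\le\frac4n\mathrm{Ent}(\rho_0)\le2B^2/n$. Moreover, $\bar f$ is an average of $M$ independent variables in $[-1,1]$, so $\mathbf E|\bar f|\le M^{-1/2}+b_w(x)$. Together with (6), this proves (i). □

### B.3 Proof of Theorem 3(ii)

We compare every chain $P_w$ with the single chain $P_0$, whose labels are fair coins.

**Lemma 2 (Flow correlations are summable on average).** *For $n\ge2$ there is a function $V$, depending only on $\mu$ and $n$, such that $\mathbf E_\mu V\le18\,p\ln n$ and*
$$\sum_{l=0}^{n-1}\|P_0^lf_{x,u}\|^2\le V(x)\qquad\text{for all }\|x\|_2\le1,\ |u|\le B.$$

*Proof.* Let $Z,N$ be independent standard Gaussian vectors, and let $U=Z+n^{-3/2}N$. Let $\rho^U$ be the density of $Z$ given $U$, with respect to the standard Gaussian measure. Then
$$\mathbf E\,\mathrm{Ent}(\rho^U)=I(Z;U)=\tfrac p2\ln(1+n^3).$$

Given an instance $x'$, the chain $P_0$ moves from $z$ to $z\pm x'$ with probabilities $\frac14\alpha_\pm(z,x')$. Each of these is $\frac14$-Lipschitz in $z$. Consequently $\mathrm{Lip}(P_0g)\le\mathrm{Lip}(g)+\sup|g|$. For $l<n$, the function $F=P_0^lf_{x,u}$ is therefore $n$-Lipschitz, and
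$$\mathbf E\,\mathrm{Var}(F(Z)\mid U)\le\mathbf E\big(F(Z)-F(U)\big)^2\le p/n.$$
Also, $\mathbf E[F(Z)\mid U]=\langle f_{x,u},P_0^l\rho^U\rangle$. By Lemma 1(a) and (3),
$$\|F\|^2\le8\,\mathbf E_U\,\mathcal E_{x,0}\Big(\sqrt{P_0^l\rho^U}\Big)+\frac pn.$$
The right side does not depend on $u$. Let $V(x)$ be its sum over $l<n$. Lemma 1(b), with $w=0$, gives $\mathbf E_\mu V\le4p\ln(1+n^3)+p\le18p\ln n$. □

*Proof* **(of Theorem 3(ii)).** For $\lambda\in[0,1]$,
$$\sum_{l<n}\lambda^l\le\frac2{1-\lambda+1/n}\le4\sum_{l<n}\lambda^{2l}.\tag{7}$$
The first inequality holds because the sum is at most $\min\{n,1/(1-\lambda)\}$. The second holds because
$$2\big(1-\lambda+\tfrac1n\big)\sum_{l<n}\lambda^{2l}\ge\big(1-\lambda^2+\tfrac1n\big)\sum_{l<n}\lambda^{2l}\ge1-\lambda^{2n}+\lambda^{2n}=1.$$

Fix $x$ and $w$, and let $f=f_{x,w^\top x}$. By (3) and (5),
$$I-P_w+\tfrac1nI\succeq e^{-B}\big(I-P_0+\tfrac1nI\big),$$
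and inversion reverses this order. Let $\mathbf E_{\rm st}$ denote expectation for the chain $P_w$ started from $\varphi$. The spectral theorem, (7) and Lemma 2 give
$$\begin{aligned}
\mathbf E_{\rm st}\,\bar f^{\,2}&\le\frac2n\sum_{l<n}\langle f,P_w^lf\rangle\le\frac4n\big\langle f,(I-P_w+\tfrac1nI)^{-1}f\big\rangle\\
&\le\frac{4e^B}n\big\langle f,(I-P_0+\tfrac1nI)^{-1}f\big\rangle\le\frac{8e^B}n\sum_{l<n}\|P_0^lf\|^2\le\frac{8e^B}nV(x).
\end{aligned}$$

The law of the actual trajectory has density $\rho_0(Z_0)$ with respect to the stationary one, and $\|\rho_0\|^2=e^{\|w\|_2^2}\le e^{B^2}$. By (6) and Cauchy–Schwarz,
$$\mathbf E\,|\widehat q(x)-\sigma(w^\top x)|\le\Lambda(x):=\big(8e^{B^2+B}\,V(x)/n\big)^{1/2}.$$
This function does not depend on $w$, and $\|\Lambda\|_\mu^2\le144e^{B^2+B}p\ln n/n$. This proves (ii).

The sample bound follows from Theorem 1 with $m=LMn$. In case (i), take $M=\lceil(128/\epsilon)^2\rceil$ and $n=\lceil2B^2K(128/\epsilon)^2\rceil$. In case (ii), take $n=e^{O(B^2)}p\ln(2p/\epsilon)/\epsilon^2$. □

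## C Supplement to Section 4 (Removing the Logarithmic Factor)

Here $\|x\|_2\le B$ and $\|w\|_2\le1$. Let $\mathsf h$ denote differential entropy. Let $N\sim N(0,I)$ and let $\xi_1,\xi_2,\dots$ be fair bits, all independent. For vectors $x_1,x_2,\dots$, put
$$T_l=N+\sum_{i\le l}\xi_ix_i,\qquad A_l=I+\sum_{i\le l}x_ix_i^\top.$$

**Lemma 3 (Entropy of a smoothed sum).** *For any fixed $x_1,\dots,x_l$ of norm at most $B$,*
$$-p\ln(8B)-\tfrac p2\ \le\ \mathsf h(T_l)-\tfrac12\ln\det A_l\ \le\ \tfrac p2\ln(2\pi e).$$

*Proof.* The upper bound holds because $\mathrm{Cov}(T_l)\preceq A_l$ and Gaussians maximize entropy.

For the lower bound, let $g$ be the density of $T_l$. By Jensen's inequality, $\mathsf h(T_l)\ge-\ln\int g^2$. Let $\{t\}$ be the distance from $t$ to the nearest integer, so that $\cos^2(\pi t)\le e^{-\{t\}^2}$. Append the standard basis to the list as $x_{l+1},\dots,x_{l+p}$. By Plancherel's theorem,
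$$\int g^2=\int e^{-4\pi^2\|\omega\|_2^2}\prod_{i\le l}\cos^2(\pi\omega^\top x_i)\,d\omega\le\int\exp\Big(-\|\omega\|_2^2-\sum_{i\le l+p}\{\omega^\top x_i\}^2\Big)d\omega.$$

Choose a $p$-subset $J\subseteq[l+p]$ with probability $\det(x_J)^2/\det A_l$, where $x_J$ has columns $x_i$ for $i\in J$. These probabilities sum to one by the Cauchy–Binet formula. Let $\kappa_i=\mathbf P(i\in J)$, so that $\sum_i\kappa_i=p$. Since
$$\sum_i\{\omega^\top x_i\}^2\ge\mathbf E_J\sum_{i\in J}\{\omega^\top x_i\}^2/\kappa_i,$$
Hölder's inequality gives $\ln\int g^2\le\mathbf E_J\ln Z_J$, where
$$Z_J=\int\exp\Big(-\|\omega\|_2^2-\sum_{i\in J}\{\omega^\top x_i\}^2/\kappa_i\Big)d\omega.$$

For $0<\lambda\le B$, $\kappa>0$ and any real $t_0$,
$$\int_{\mathbb R}e^{-t^2}e^{-\{\lambda t+t_0\}^2/\kappa}\,dt\le8B\sqrt\kappa/\lambda.\tag{8}$$
Indeed, on each interval $[j/\lambda,(j+1)/\lambda]$ with $j\in\mathbb Z$, the second factor integrates to at most $\sqrt{\pi\kappa}/\lambda$. The maxima of the first factor over these intervals sum to at most $2+\sqrt\pi\lambda\le4B$.

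In the Gram–Schmidt basis of $x_J$, the linear forms $\omega^\top x_i$ with $i\in J$ are triangular. Their diagonal coefficients lie in $(0,B]$ and have product $|\det x_J|$. Integrating the coordinates in reverse order with (8) gives
$$Z_J\le(8B)^p\prod_{i\in J}\sqrt{\kappa_i}\,\Big/\,|\det x_J|.$$

Finally, $\mathbf E_J\ln\det(x_J)^2=\ln\det A_l-H(J)$, where $H$ is Shannon entropy. By subadditivity over the indicators of $i\in J$, we have $H(J)\le\sum_i\kappa_i\ln(1/\kappa_i)+p$. The terms $\sum_i\kappa_i\ln\kappa_i$ cancel, leaving
$$\mathbf E_J\ln Z_J\le p\ln(8B)+\tfrac p2-\tfrac12\ln\det A_l.\qquad\square$$

For a random vector $T$ with density $g$, let
$$\mathrm{Hel}^2(T;x)=\int\big(\sqrt{g(t-x)}-\sqrt{g(t)}\big)^2dt.$$

**Lemma 4 (Approximate shift invariance).** *Let $x,x_1,x_2,\dots$ be i.i.d. from $\mu$, and compute $\mathrm{Hel}^2$ conditionally on them. Then $\mathbf E\,\mathrm{Hel}^2(T_l;x)\le48B^2p/(l+1)$ for all $l\ge0$.*

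*Proof.* Let $F_l=\mathbf E\,\mathsf h(T_l)$, again computed conditionally on the vectors, and let $\Delta_l=F_{l+1}-F_l$. For an independent fair bit $\xi$, we have $\Delta_l=\mathbf E\,I(\xi;T_l+\xi x)$. By data processing, $\Delta_l$ is non-increasing in $l$.

This mutual information is the average Kullback–Leibler divergence of the laws of $T_l$ and $T_l+x$ from their mixture. Each divergence dominates the corresponding squared Hellinger distance. The triangle inequality then gives $\mathbf E\,\mathrm{Hel}^2(T_l;x)\le4\Delta_l$.

Let $\lambda=x_{i+1}^\top A_i^{-1}x_{i+1}\le B^2$. Then $\lambda/(1+\lambda)=x_{i+1}^\top A_{i+1}^{-1}x_{i+1}$, which has mean at most $p/(i+1)$ by exchangeability. Hence
$$\mathbf E\ln\frac{\det A_{i+1}}{\det A_i}=\mathbf E\ln(1+\lambda)\le(1+B^2)\,\mathbf E\frac{\lambda}{1+\lambda}\le\frac{2B^2p}{i+1}.$$
The two bounds in Lemma 3 differ by at most $5Bp$. With $l'=\lfloor l/2\rfloor$, we conclude that
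$$\Delta_l\le\frac{F_{l+1}-F_{l'}}{l+1-l'}\le\frac{5Bp}{l+1-l'}+\frac{B^2p}{l'+1}\le\frac{12B^2p}{l+1}.\qquad\square$$

*Proof* **(of Theorem 4).** First suppose that $G$ is drawn from $N(w,I)$, and condition on $x_1,\dots,x_n$. The probability of a label vector $y$ is proportional to $\exp(w^\top\sum_iy_ix_i)$. So $S$ has a density $g(t)\propto e^{w^\top t}\,\Gamma(t)$.

Let $u=w^\top x$ and $\widehat u=\ln(\Gamma(S-x)/\Gamma(S))$. Then $\widehat q(x)=\sigma(\widehat u)$ and $e^{\widehat u-u}=g(S-x)/g(S)$. We also have
$$|\sigma(\widehat u)-\sigma(u)|\le\tanh(|\widehat u-u|/4)\le|e^{(\widehat u-u)/2}-1|.$$
Therefore $\mathbf E(\widehat q(x)-\sigma(u))^2\le\mathrm{Hel}^2(S;x)$.

Every label has mean in $[\beta/2,1-\beta/2]$, where $\beta=e^{-B}$. We may thus generate the labels in two steps. First, put each index in a set $\mathcal I$ independently with probability $\beta$. Then use fair bits on $\mathcal I$, and suitably biased independent bits elsewhere.

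Given $\mathcal I$ and the labels outside it, $S$ is distributed as a translate of $T_{\mathcal I}=N+\sum_{i\in\mathcal I}\xi_ix_i$. By joint convexity of the squared Hellinger distance,
$$\mathrm{Hel}^2(S;x)\le\mathbf E_{\mathcal I}\,\mathrm{Hel}^2(T_{\mathcal I};x).$$
The right side does not depend on $w$.

The actual law $N(0,I)$ of $G$ has a density with respect to $N(w,I)$ whose second moment is $e^{\|w\|_2^2}\le e$. By Cauchy–Schwarz, the actual estimator satisfies
$$\mathbf E\,|\widehat q(x)-\sigma(u)|\le\Lambda(x):=\big(e\,\mathbf E_{x_1,\dots,x_n,\mathcal I}\,\mathrm{Hel}^2(T_{\mathcal I};x)\big)^{1/2}.$$
Lemma 4 and the bound $\mathbf E[1/(|\mathcal I|+1)]\le1/(\beta n)$ give $\|\Lambda\|_\mu^2\le48e\,B^2e^Bp/n\le144B^2e^Bp/n$. Theorem 1 now gives the sample bound. □

## D Supplement to Section 5 (Lower Bounds)

Unless stated otherwise, the labels in this appendix take values in $\{0,r\}$ and are conditionally independent. We write $\mathbf e_i$ for the standard basis vectors.

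*Proof* **(of Theorem 5).** Let
$$\eta=40\epsilon\le1,\qquad G=\lfloor s/k\rfloor,\qquad Q=\lfloor B^2/\eta^2\rfloor,\qquad N=\min\{p,\lfloor GQ/2\rfloor\}.$$
Choose $C_1$ so that $\sqrt G\ln G\ge64C_0$. Let $\mu$ be uniform on $\mathbf e_1,\dots,\mathbf e_N$, and form $k$ disjoint groups of $G$ items.

For $i=1,\dots,N$ in turn, nominate one uniformly random item from each group, independently. A nominee is *good at $i$* unless it has already been nominated $Q$ times. Let $w_j$ be $\eta$ times the sum of the $\mathbf e_i$ at which $j$ is good. Then $\|w_j\|_2\le B$. Good items have relevance $\frac12+\gamma$, where $\gamma=\sigma(\eta)-\frac12\ge\eta/5$. All other items have relevance $\frac12$.

The number of earlier nominations of a nominee has mean at most $N/G\le Q/2$. So each nominee is good with probability at least $1/2$. Since $v_1+\dots+v_l\ge l/k$ for $l\le k$, the optimal ranker places expected discount weight at least $1/2$ on good items.

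Now fix a learner that uses $m\le N\ln G/(8C_0\eta^2)$ examples. Let $T_i$ count the good items in its first $k$ positions at $\mathbf e_i$, and let $T=\sum_iT_i$. Compare the true joint law of the nominations and the sample with a null law under which all labels are fair coins. Each example has at most $k$ biased labels, so the Kullback–Leibler divergence is at most $mk\eta^2/8$.

Under the null law, the ranker is independent of the nominations. If it puts $n_{i,g}$ members of group $g$ in its first $k$ positions at $\mathbf e_i$, then
$$\mathbf E_{\rm null}\,e^{\lambda T}\le\mathbf E_{\rm null}\prod_{i,g}\big(1+e^\lambda n_{i,g}/G\big)\le\exp(e^\lambda Nk/G).$$
The Donsker–Varadhan inequality with $\lambda=\frac12\ln G$ gives
$$\frac{\mathbf ET}{Nk}\le\frac2{\ln G}\Big(\frac1{\sqrt G}+\frac{m\eta^2}{8N}\Big)\le\frac1{16C_0}.$$
At $\mathbf e_i$, the learner places weight at most $\|v\|_2\sqrt{T_i}\le\sqrt{C_0T_i/k}$ on good items. By Jensen's inequality, its expected weight on good items is at most $1/4$.

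The expected regret is thus at least $\gamma/4$, while the regret never exceeds $\gamma$. So for some choice of weights, the regret exceeds $\gamma/8\ge\epsilon$ with probability at least $1/7$. Hence $m^*(\epsilon,1/8)>N\ln G/(8C_0\eta^2)$, which gives the claim. □

*Proof* **(of Proposition 6).** Take unit vectors $z_1,\dots,z_s$ in dimension $O(\ln s)$ with pairwise inner products at most $1/2$. Normalized random sign vectors provide such a set. Let $\mu$ be uniform on the points $x_i=(z_i,1)/\sqrt2$. For a uniformly random permutation $\pi$, let $w_j=B(z_{\pi(j)},-1)/\sqrt2$. Then $q_j(x_i)=1/2$ if $\pi(j)=i$, and $q_j(x_i)\le e^{-B/4}=s^{-3}$ otherwise.

For $m\le s/2$, setting the latter probabilities to zero changes the law of the sample by at most $1/(2s)$ in total variation. After this change, condition on the sample and on which items are relevant at the observed points. At least half of the points are unobserved. At each of them, the relevant item is uniform on a set of at least $s/2$ items.

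The expected regret is therefore at least $1/4-o(1)$. Since the regret is at most $1/2$, it exceeds $1/8$ with probability at least $1/3-o(1)$. □

*Proof* **(of Proposition 7).** Let $\mu$ be uniform on $\mathbf e_1,\dots,\mathbf e_p$. For $i\in[p]$, item $i$ has weight vector $\mathbf e_i$ and labels in $\{0,10\}$. Item $p+i$ has weight vector $\ln(3/2)\,\mathbf e_i$ and deterministic labels, equal to $6$ at $\mathbf e_i$ and $5$ elsewhere. Failing to rank item $i$ first at $\mathbf e_i$ costs at least $\sigma(1)-3/5>0.13$.

Let $m=\lfloor p^2/200\rfloor$ and $n=m/p$, so that $n\le\sqrt{m/200}$. Let $n_l$ be the number of occurrences of $\mathbf e_l$. With probability $1-o(1)$, all $n_l$ lie in $[1,2n]$. Condition on such counts. The minimizer for item $p+i$ is then its true weight vector, so its score at $\mathbf e_i$ is $\ln(3/2)$.

For item $i$, let $d_l$ be the sum of $Y_i/r-\frac12$ over the occurrences of $\mathbf e_l$. Its minimizer $\widehat w$ satisfies the Karush–Kuhn–Tucker conditions
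$$d_l=n_l\big(\sigma(\widehat w_l)-\tfrac12\big)+\nu\,\widehat w_l\qquad(l\in[p])$$
for some $\nu\ge0$. Both terms on the right have the sign of $\widehat w_l$, and $|\sigma(t)-\frac12|\le|t|/4$. Since $\|\widehat w\|_2\le1$, it follows that
$$\|d\|_2\le n/2+\nu,\qquad\nu\,|\widehat w_i|\le|d_i|\le n.$$

The sum $\sum_{l\ne i}d_l^2$ has mean $(m-n_i)/4$ and variance $O(pn^2)=O(m^2/p)$. By Chebyshev's inequality, $\|d\|_2\ge\sqrt{m/8}\ge5n$ with probability $1-O(1/p)$. On that event $\nu\ge9n/2$, so $\widehat w_i\le2/9<\ln(3/2)$, and item $i$ is not ranked first at $\mathbf e_i$.

By Markov's inequality, with probability $1-o(1)$ this happens for at least nine tenths of the indices $i$. The regret is then above $1/10$. □
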